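# Bounding the Worst-Case Loss of Sparse-Tree Ensembles in Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte-Carlo planner can build one wide look-ahead tree, or it can build many narrow ones and combine them. We ask what the additional trees are worth. We consider Markov decision processes with horizon $D$, $k$ actions, a final payoff in $[0,1]$ and arbitrarily many states. Before each move, the planner draws $m$ complete sparse trees of sampling width $w$. When the trees are solved exactly and their root values are averaged, we determine the worst-case loss over an episode up to powers of $\log(kD)$. For fixed $k$ it is $\min\{1,D^{\max(1/2,\,1-1/m)}/\sqrt w\}$, so three trees have a worse guarantee than one. A small change to the average removes this effect. We then allow any number of trees and any way of processing them, and show that the least possible worst-case loss is $\Theta(\min\{1,\sqrt D\log k/w\})$. Up to logarithmic factors, unlimited trees reduce the necessary width to its square root, and no further.

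## Introduction

In their study of Klondike Solitaire, Bjarnason, Fern, and Tadepalli (2009) introduced a family of planners indexed by the number of search trees and by the sampling width, which is the number of outcomes drawn for each action at a node. Narrow ensembles did remarkably well. Twenty trees of width one and fifty trees of width two each won about 35% of games, roughly matching a single large tree of unlimited width. The authors observed that both width and additional trees improved play. Their theoretical analysis, however, covers only a single tree.

This leaves open how far trees can substitute for width. We answer that question in the worst case, for trees that are expanded completely. Under the usual averaging rule, additional trees can raise the loss by a factor of about $\sqrt D$. Under the best rule, they replace an error of order $1/\sqrt w$ by one of order $1/w$, and we find the exact order of its dependence on the horizon and the number of actions.

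## Ensembles of Sparse Trees

We consider finite Markov decision processes (MDPs) with horizon $D\ge2$ and $k\ge2$ actions. A state records the number of stages remaining. The only reward is a payoff in $[0,1]$ at the terminal state, as in a game that is won or lost. We write $V^*$ for the optimal value and $s_0,\dots,s_D$ for the states visited in play.

A *sparse tree* of width $w$ gives every nonterminal node $w$ independently sampled children for each action. Repeated states are kept as separate nodes. At a leaf, $\hat V$ is the payoff. Elsewhere, $\hat Q_a$ is the average of $\hat V$ over the children for action $a$, and $\hat V=\max_a\hat Q_a$. This idealizes a Sparse UCT tree with unlimited trajectories.

An *ensemble rule* receives $m$ independent trees rooted at the current state, including their state names and payoffs, and returns an action. It may be randomized and may depend on $D,k,w$, but it has no other knowledge of the MDP. Fresh trees are drawn for every move. Its *loss* is $V^*(s_0)$ minus its expected payoff.

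The *averaging rule* maximizes the average of $\hat Q_a$ over the trees, breaking ties by lowest index. This is how HOP-UCT and Ensemble-Sparse-UCT combine their trees. Let $L_m$ be the supremum of its loss over all MDPs with the given $D$ and $k$. Let $L^*$ be the infimum, over all $m$ and all rules, of the corresponding supremum.

Guarantees for a single tree go back to Kearns, Mansour, and Ng (2002). Ensembles have mostly been studied experimentally (Chaslot, Winands, and van den Herik 2008; Fern and Lewis 2011). Mercier and Van Hentenryck (2007) bound the loss of hindsight planning by a sum of local gaps along the path played, and we use the same decomposition. The tendency of such planners to postpone decisions is familiar from bridge (Ginsberg 2001). We know of no earlier analysis of how the worst-case loss of a sparse-tree ensemble depends on $m$.

The closest results on $L^*$ concern a single stage. From many coins, each tossed $w$ times, the distribution of their biases can be learned to Wasserstein error $\Theta(1/w)$ (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). Those lower bounds use moment matching, as do Cai and Low (2011). Paying such an error at each stage would suggest $D/w$. We show that the correct dependence is $\sqrt D/w$.

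We make three contributions. Theorem 1 determines $L_m$ up to logarithmic factors. Theorem 2 gives a simple rule whose guarantee does not deteriorate with $m$. Theorem 3 determines $L^*$ up to a constant. The following sections prove these in order.

Throughout, logarithms are natural, $\Lambda=\log(4kD)$, and $c,C$ denote positive absolute constants that may change between occurrences.

## Averaging Over Trees

Write $M(s)=E\hat V(s)$. Since an expected maximum is at least the maximum of the expectations, induction gives $M\ge V^*$. At a given state, let $X_a$ be the tree value of one sampled child for action $a$, with mean $\mu_a$ and variance $\sigma_a^2$. For a policy that selects $a$ there with probability $p_a$, put
$$g(s)=M(s)-\sum_a p_a\mu_a .$$
These terms telescope:
$$\text{loss}\le M(s_0)-E[\text{payoff}]=E\sum_{t<D}g(s_t)\le1. \tag{1}$$

The first lemma adapts the total-variance argument (Azar, Munos, and Kappen 2013) to tree values. Inside a sum over $t$, all quantities are evaluated at $s_t$.

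**Lemma 1.** *If $w\ge4$, every randomized Markov policy satisfies $E\sum_t\sum_a p_a\sigma_a^2\le10$.*

*Proof.* Put $b=\sum_a p_a\sigma_a^2$ and $M_2(s)=E[\hat V(s)^2]$. Because $0\le\hat V-\hat Q_a\le1$,
$$\operatorname{Var}\hat V\le E(\hat V-\mu_a)^2\le2(M-\mu_a)+2\sigma_a^2/w .$$
Averaging over $a$ gives $\operatorname{Var}\hat V\le2g+b/2$. Also $\mu_a^2\ge M^2-2(M-\mu_a)$. Hence, with $s'$ the next state,
$$b=EM_2(s')-\sum_a p_a\mu_a^2\le EM_2(s')-M_2(s)+4g+b/2 .$$
Sum along the trajectory and take expectations. The $M_2$ terms contribute at most 1, and the $4g$ terms at most 4 by (1). ∎

Next we need a standard bound on selection bias (compare Russo and Zou 2016). Let $h(x)=x\sqrt{\log(1/x)}$, with $h(0)=0$. For a distribution $q$ on actions define
$$\mathcal E(q)=\frac2{\sqrt w}\sum_a\sigma_a h(q_a)+\frac{2\log k}{w}.$$

**Lemma 2.** *Let each $R_a$ be an average of at least $w$ independent copies of a variable with range of length at most 1 and variance at most $\sigma_a^2$. If a maximizer $A$ of $R_a$ has distribution $q$, then*
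$$E\max_aR_a\le\sum_a q_aER_a+\mathcal E(q).$$

*Proof.* The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$Ee^{\theta(R_a-ER_a)}\le e^{\theta^2\sigma_a^2/w}\qquad(|\theta|\le w). \tag{2}$$
Put $\ell=\log(1/q_a)$. By Jensen's inequality, for $0<\theta\le w$,
$$E[R_a-ER_a\mid A=a]\le\ell/\theta+\theta\sigma_a^2/w.$$
The infimum over $\theta$ is at most $2\sigma_a\sqrt{\ell/w}+2\ell/w$. Multiply by $q_a$ and sum, using that the entropy of $q$ is at most $\log k$. ∎

Lemma 1 and Cauchy–Schwarz show that, for the distribution $p$ actually played and $w\ge4$,
$$E\sum_t\mathcal E(p)\le2\sqrt{10D\log k/w}+2D\log k/w. \tag{3}$$

**Theorem 1.** *Let $\Gamma_1=\sqrt D$, and let $\Gamma_m=\min\{D,(kD)^{1-1/m}\}$ for $m\ge2$. For all $D,k\ge2$ and $m,w\ge1$,*
$$c\Lambda^{-3/2}\min\{1,\Gamma_m/\sqrt w\}\le L_m\le C\Lambda^{1/2}\min\{1,\Gamma_m/\sqrt w\}.$$

*Proof of the upper bound.* Since $\Gamma_m\ge\sqrt D$ and the loss is at most 1, we may assume $w\ge\max\{4,D\log k\}$. Let $q$ be the distribution of the action chosen by one tree, and $p$ that of the ensemble. Applying Lemma 2 to one tree and then to the ensemble gives
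$$M\le\max_a\mu_a+\mathcal E(q),\qquad \max_a\mu_a\le\sum_a p_a\mu_a+\mathcal E(p).$$
Thus $g\le\mathcal E(q)+\mathcal E(p)$. For $m=1$ we have $q=p$, and (1) and (3) finish the proof. For $m\ge2$ it remains to show
$$E\sum_t\sum_a\sigma_a h(q_a)\le C\sqrt\Lambda\,\Gamma_m .$$

First, $\sum_a h(q_a)\le\sqrt{\log k}$, so the left side is at most $D\sqrt\Lambda$. Second, an action chosen by every tree is chosen by the ensemble, so $q_a^m\le p_a$. Hölder's inequality and Lemma 1 give
$$E\sum_{t,a}q_a\sigma_a\le(kD)^{1-1/m}\Big(E\sum_{t,a}p_a\sigma_a^2\Big)^{1/m}\le\sqrt{10}\,(kD)^{1-1/m}.$$
Finally, $h$ is increasing on $[0,e^{-\Lambda}]$, so $h(x)\le\sqrt\Lambda\,(x+1/(4kD))$ for all $x\in[0,1]$. This gives the second required bound. ∎

### Procrastination

A tree overvalues waiting, because later choices give it more opportunities to exploit its own sampling errors. A single tree is noisy enough that it still acts fairly soon. Averaging removes that noise but keeps the bias, so an ensemble can wait while its options steadily worsen. The third example below makes this precise. The first two cover the remaining parameter ranges.

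We say that an action *pays* $y$ if every continuation after it ends with payoff $y$. A *gamble with mean $r$* pays $r\pm1/4$ with equal probabilities. Its estimate in one tree is $r+uZ$, where $u=1/(4\sqrt w)$ and $Z$ is a sum of $w$ independent signs divided by $\sqrt w$. Short examples are padded with dummy initial stages.

*Proof of the lower bound in Theorem 1.* We use twice the Hölder bound $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}$.

**A single gamble.** Let action 1 lead to a state offering one gamble with mean $1/2$, where all other actions pay $1/2$. The other initial actions pay $1/2+u/8$. The ensemble's estimate for action 1 is $1/2$ plus $u$ times an average of copies of $Z^+$. We have $EZ^+\ge1/\sqrt{12}$ and $E(Z^+)^2=1/2$. By the Paley–Zygmund inequality, that average exceeds $1/8$ with probability at least $1/24$. Therefore, for every $m$,
$$L_m\ge c/\sqrt w. \tag{4}$$

**A chain of chances.** Take a chain of $n=D-1$ stages. At each stage, every action pays 1 with probability $\rho=1/(2n)$ and otherwise continues. The end of the chain pays 0, so its value is $V=1-(1-\rho)^n$.

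Let $N_a$ count the immediate wins sampled for action $a$ at a node, and let $M_j$ be the mean tree value with $j$ stages left. Conditioning on the counts gives
$$1-M_j\le(1-E\max_aN_a/w)(1-M_{j-1}).$$
For $S=N_1-N_2$ we have $x:=ES^2\ge w\rho$ and $ES^4\le x+3x^2$. Hence $E|S|\ge\frac12\min\{x,\sqrt x\}$, and
$$E\max_aN_a/w\ge\rho+\xi,\qquad \xi=\tfrac14\min\{\rho,\sqrt{\rho/w}\}.$$
The bias $\beta=M_n-V$ therefore satisfies
$$\beta\ge(1-\rho)^n-(1-\rho-\xi)^n\ge\tfrac38n\xi\ge c\min\{1,\sqrt{D/w}\}.$$

Let initial action 1 enter the chain, and let the others pay $V+\beta/2$. By Chebyshev's inequality, the rule enters the chain with probability at least $1-1/(w\beta^2)$. If $\min\{w,D\}$ exceeds a sufficiently large constant, the loss is at least $\beta/4$. Otherwise (4) suffices. This settles $m=1$.

**A chain of expiring offers.** Let $m\ge2$. By (4), we may assume that $w\ge C_1\Lambda^3$ and $\Gamma_m\ge C_1\Lambda^{3/2}$ for a large absolute constant $C_1$. Put
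$$z=\sqrt{2\Lambda/m},\qquad y=z+\Lambda^{-1/2}\le2\sqrt\Lambda .$$
The terminal state $x_0$ pays $1/3$. Define further states recursively, now writing $M_d=M(x_d)$. At $x_d$, action 1 *waits*, moving to $x_{d-1}$. The other $k-1$ actions are gambles with mean
$$r_d=M_{d-1}-uy.$$
Play starts at $x_n$, where $n$ is the first index such that $n=D$ or $M_{n-1}\ge1/2$.

Let $W$ be one tree's estimate for waiting at $x_d$, so $EW=M_{d-1}$. Let $Z_*$ be a maximum of $k-1$ independent copies of $Z$, independent of $W$. Then
$$\hat V(x_d)-M_{d-1}=\max\{W-M_{d-1},\,u(Z_*-y)\}.$$
Jensen's inequality in $W$ gives
$$M_d-M_{d-1}\ge\gamma:=uE(Z_*-y)^+.$$
Also $\operatorname{Var}W\le1/(4w)$, and Hoeffding's inequality with a union bound gives $E(Z_*^+)^2\le C\Lambda$. Hence
$$E(\hat V(x_d)-M_{d-1})^2\le C\Lambda/w. \tag{5}$$
In particular, the increments of $M_d$ are at most $1/4$. Since $uy\le1/12$, all the means $r_d$ lie in $[1/4,3/4]$, so the gambles are well defined.

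We next bound $\gamma$. By Stirling's formula, each attainable value $x$ of $Z$ has probability at least $cw^{-1/2}\exp(-x^2/2-x^4/w)$. These values are spaced $2/\sqrt w$ apart. Summing over $[z+2\Lambda^{-1/2},z+3\Lambda^{-1/2}]$ gives
$$\Pr(Z\ge y+\Lambda^{-1/2})\ge c\Lambda^{-1/2}e^{-z^2/2}=c\Lambda^{-1/2}(4kD)^{-1/m}.$$
Consequently,
$$\gamma\ge\frac{cu}{\Lambda}\min\{1,k(kD)^{-1/m}\}\ge\frac{c\,\Gamma_m}{D\Lambda\sqrt w}.$$

Now compare the ensemble's estimates at $x_d$ with the threshold $M_{d-1}-u\Lambda^{-1/2}$. By Hoeffding's inequality, each gamble reaches this threshold with probability at most $e^{-mz^2/2}=e^{-\Lambda}$. By (5), and (2) with $\theta=-w$, the estimate for waiting falls to the threshold with probability at most
$$\exp\big(-\tfrac14\sqrt{w/\Lambda}+C\Lambda\big)\le e^{-\Lambda}.$$
So the ensemble waits all the way to $x_0$ with probability at least $1-kDe^{-\Lambda}=3/4$. The best offer, $r_n$, was available at the start. Therefore
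$$L_m\ge\tfrac34(r_n-\tfrac13)\ge\tfrac34\big(\min\{\tfrac16,(D-1)\gamma\}-uy\big). \tag{6}$$
Our assumptions make $uy$ at most half of this minimum. Thus $L_m\ge c\min\{1,\Gamma_m/(\Lambda\sqrt w)\}$. ∎

For a concrete separation, take $k=2$ and $w=\lceil D^{5/4}\rceil$, and let $D$ grow. The loss of one tree tends to zero uniformly over MDPs. By (6), for every $m\ge3$ there are MDPs on which the average of $m$ such trees loses at least $1/8-o(1)$.

### Tilted Averaging

The failure can be repaired at the root. The *tilted rule* scores an action by averaging $e^{\lambda\hat V}$, in place of $\hat V$, over its $mw$ children. Here $\lambda=\min\{1,\sqrt{D\log k/w}\}$. This gives a small preference to actions that resolve uncertainty immediately.

**Theorem 2.** *For every $m$, the tilted rule has loss at most $29\sqrt{D\log k/w}$.*

*Proof.* We may assume $w\ge4$ and $\lambda=\sqrt{D\log k/w}\le1$. Put $U(s)=Ee^{\lambda\hat V(s)}$. Then
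$$U(s)^w\le Ee^{w\lambda\hat V(s)}\le\sum_aEe^{w\lambda\hat Q_a}=\sum_a(Ee^{\lambda X_a})^w .$$
Hence $\max_aEe^{\lambda X_a}\ge k^{-1/w}U(s)\ge U(s)-e\log k/w$.

The map $x\mapsto e^{\lambda x}/(e\lambda)$ is 1-Lipschitz on $[0,1]$, so Lemma 2 applies to the rescaled scores. It gives
$$E[U(s_{t+1})\mid s_t]\ge U(s_t)-e\log k/w-e\lambda\,\mathcal E(p).$$
By (3), $E\sum_t\mathcal E(p)\le9\lambda$. Summing over $t$ yields
$$1+\lambda E[\text{payoff}]+\lambda^2\ge EU(s_D)\ge U(s_0)-10e\lambda^2 .$$
Since $U(s_0)\ge1+\lambda V^*(s_0)$, the loss is at most $(1+10e)\lambda$. ∎

## Analysis of Arbitrary Ensembles

We now allow the backup inside the trees to change. From $w$ samples of a distribution, one can estimate without bias any polynomial of degree $w$ in its probabilities. We therefore look for a polynomial that approximates the Bellman backup.

### A Polynomial Backup

Let $G$ be a finite set. A *sampler of degree $n$* assigns to each distribution $P$ on $G$ a random output in a fixed finite set, whose probabilities are polynomials in $P$ of degree at most $n$. If we run several samplers independently and apply a fixed function to their outputs, the degrees add.

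We obtain samplers from a quantum algorithm, following an idea that Drucker and de Wolf (2011) used to reprove Jackson's approximation theorem. Quantum mean estimation has also been used to speed up nested expectations (Sun, Wang, and Blanchet 2026). Here it only supplies a polynomial, and the planner is classical. We use two published facts.

* A quantum algorithm can make $O(n)$ queries to a table of finite-precision numbers and, with probability at least $2/3$, estimate the table's mean to within its standard deviation divided by $n$. The constant is absolute, and the standard deviation need not be known (Kothari and O'Donnell 2023, Theorem 1.1).
* Each output probability of a $T$-query quantum algorithm is a polynomial of degree at most $2T$ in the indicators "entry $i$ equals $x$" (Beals et al. 2001). Their argument applies to any finite alphabet, because the query matrix is linear in these indicators.

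**Lemma 3.** *There is an absolute constant $C_0$ with the following property. For every $f:G\to\mathbb R$, integers $n,r\ge1$ and $\iota>0$, some sampler $T$ of degree at most $C_0nr$ satisfies, for all $P$,*
$$\Pr\big(|T-E_Pf|>\operatorname{sd}_P(f)/n+\iota\big)\le e^{-r}.$$

*Proof.* Fill a table with independent values $f(X)$, $X\sim P$, and run the algorithm on it. For sufficient length and precision, uniformly in $P$, the table's mean and standard deviation are within $\iota/4$ of the true ones with probability at least $0.9$. The output, clipped and rounded to a fine finite grid, is then accurate enough with probability at least $0.6$.

The expectation of a product of $j$ indicators is a polynomial in $P$ of degree at most $j$. We thus have a sampler of degree $O(n)$. Take the median of $O(r)$ independent copies. ∎

The next lemma absorbs the variance-dependent error into a potential function. For $0<\lambda\le1/4$ put $\phi_\pm(x)=x\pm\lambda x^2$.

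**Lemma 4.** *There exist $0<\eta\le C\log^2k/(\lambda w^2)$, a finite set $G\subset[0,1]$ within distance $\eta$ of every point of $[0,1]$, and a $G$-valued sampler of degree at most $w$ with the following property. If $Y$ is the maximum of its independent outputs on any distributions $P_1,\dots,P_k$, then*
$$E\phi_+(Y)\le\max_aE_{P_a}\phi_++\eta,\qquad E\phi_-(Y)\ge\max_aE_{P_a}\phi_--\eta. \tag{7}$$

*Proof.* We intersect confidence intervals, as in Devroye et al. (2016). Put $r=\lceil\log k\rceil$, $\kappa=\lambda/6$ and $\psi_\pm(x)=x\pm\kappa x^2$. On $[0,1]$, the functions $\phi_\pm$ and $\psi_\pm$ have slopes in $[1/2,3/2]$.

Let $J$ be the largest nonnegative integer with $12C_0r2^J\le w$, or zero if there is none. For $0\le j\le J$ set
$$n_j=2^{J-j},\qquad \epsilon_j=1/(\kappa n_j^2)=4^j\epsilon_0 .$$
Then $\epsilon_0\le C\log^2k/(\lambda w^2)$. Let $G$ be a grid with spacing at most $\epsilon_0$.

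For each $j<J$, apply Lemma 3 to $\psi_+$ and $\psi_-$ with parameters $n_j$, $r+2j$ and $\epsilon_j/4$, obtaining independent samplers $T_j^\pm$. Their total degree is at most $2C_0\sum_{j<J}2^{J-j}(r+2j)\le w$.

Suppose $P$ has mean $\mu$ and variance $\sigma^2$. We have $E_P\psi_\pm=\psi_\pm(\mu)\pm\kappa\sigma^2$ and
$$\operatorname{sd}_P(\psi_\pm)/n_j\le3\sigma/(2n_j)\le\kappa\sigma^2+\tfrac9{16}\epsilon_j .$$
So, except with probability $2e^{-r-2j}$, both $T_j^\pm$ have error at most $\kappa\sigma^2+\epsilon_j$. Call level $j$ *good* in that case. For a good level, the interval
$$I_j=\{x\in[0,1]:\psi_+(x)\le T_j^++\epsilon_j,\ \ \psi_-(x)\ge T_j^--\epsilon_j\}$$
contains $\mu$, and all its points are within $4\kappa\sigma^2+4\epsilon_j$ of $\mu$. The same is true of $I_J=[0,1]$, since $\epsilon_J\ge1$, so we count level $J$ as good.

The sampler finds the smallest $j$ for which $I_j\cap\dots\cap I_J$ is nonempty. It outputs the least point of this intersection, rounded to $G$. On input $P_a$, let $j(a)$ be the smallest index from which all levels are good. The output $Y_a$ satisfies
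$$|Y_a-\mu_a|\le4\kappa\sigma_a^2+5\epsilon_{j(a)},$$
where $\mu_a,\sigma_a^2$ now refer to $P_a$. Since $E_{P_a}\phi_\pm=\phi_\pm(\mu_a)\pm\lambda\sigma_a^2$, it follows that
$$\phi_+(Y_a)\le E_{P_a}\phi_++8\epsilon_{j(a)},\qquad \phi_-(Y_a)\ge E_{P_a}\phi_--8\epsilon_{j(a)}.$$
Finally, a union bound gives
$$E\max_a\epsilon_{j(a)}\le\epsilon_0+\sum_{j\ge0}2ke^{-r-2j}4^{j+1}\epsilon_0\le19\epsilon_0 .$$
Both $\phi_\pm$ are increasing, so (7) holds with $\eta=152\epsilon_0$. ∎

The distribution of $Y$ is a vector of polynomials $\Phi(P_1,\dots,P_k)$, of degree at most $w$ in each argument. In every monomial, replace the $i$th factor drawn from $P_a$ by the corresponding coordinate of a new vector $v_{a,i}$. Call the resulting map $B$. If the $kw$ vectors $v_{a,i}$ are independent with means $P_a$, then
$$EB(v)=\Phi(P_1,\dots,P_k). \tag{8}$$
This holds even when the vectors have negative entries, so $B$ can be applied recursively.

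> **Input:** $m$ sparse trees rooted at the current state
> **Output:** an action
>
> 1. At each leaf, store the point mass on the element of $G$ nearest its payoff.
> 2. At every other non-root node, store $B$ applied to its children's vectors.
> 3. Score each root action by averaging $\sum_x\phi_+(x)v(x)$ over the vectors $v$ of its $mw$ children.
> 4. Return an action with the highest score.

Algorithm 1: Ensemble with Polynomial Backups

### Indistinguishable Problems

For the lower bound, we need two populations of states that look identical under $w$ samples per action but whose best actions differ in quality.

**Lemma 5.** *There are finitely supported distributions $\nu_0,\nu_1$ on $[-1,1]^k$ that give equal expectations to every polynomial of degree at most $w$ in each coordinate, and that satisfy*
$$E_{\nu_1}\max_ax_a-E_{\nu_0}\max_ax_a\ge c\min\{1,\log k/w\}.$$

*Proof.* Let $n$ be the largest integer $n\ge12$ with $4\cdot11^n\le k-1$, or 12 if there is none. Set
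$$\delta=\min\{1/3,\,n/(12w)\},\qquad F=\{x\in\mathbb R:\delta\le|x|\le1\}.$$
Let $c_1,\dots,c_n$ be the Lagrange coefficients for extrapolation to $3\delta$ from the points $y_j=\delta(1+j/n)$, $1\le j\le n$. The product formula for these coefficients gives
$$\sum_j|c_j|\le(4n)^{n-1}/(n-1)!\le11^n.$$

Let $f$ be a polynomial of degree less than $w$ with $|f|\le1$ on $F$. Its even part, and $\delta/x$ times its odd part, are even polynomials bounded by 1 on $F$. Substituting $x^2=\delta^2+(1-\delta^2)t^2$ turns each into a polynomial in $t$ of degree at most $w$ bounded by 1 on $[-1,1]$. Bernstein's growth inequality bounds such a polynomial at complex $t$ by $(|t|+\sqrt{|t|^2+1})^w\le e^{w|t|}$. Hence $|f(z)|\le12e^{12w\delta}\le12e^n$ on the circle $|z|=11\delta$. Hermite's remainder formula on that circle gives
$$\Big|f(3\delta)-\sum_jc_jf(y_j)\Big|=\Big|\frac1{2\pi i}\oint\frac{f(z)}{z-3\delta}\prod_j\frac{3\delta-y_j}{z-y_j}\,dz\Big|\le17\Big(\frac{2e}9\Big)^n\le\frac1{12}.$$

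Write $[x]$ for a point mass. By finite-dimensional duality, there is a finitely supported signed measure $\rho$ on $F$, of total variation at most $1/12$, such that
$$[3\delta]-\sum_jc_j[y_j]-\rho$$
annihilates all polynomials of degree less than $w$. Multiply this measure by $3\delta/x$, and add an atom at zero to make its total mass zero. The result annihilates all polynomials of degree at most $w$.

Sort its terms by sign, without cancellation, to write it as $\tau_1-\tau_0$. These nonnegative measures have a common mass $A\le4\cdot11^n$, and $\tau_1\ge[3\delta]$. Only $\rho$ contributes to $\tau_0$ beyond $2\delta$, so
$$\int(x-2\delta)^+\,d\tau_0\le\delta/4 .$$

Put $K=\max\{k-1,4\cdot11^n\}$ and $\theta=(k-1)/K$. Under $\nu_i$, let $x_1=2\delta$ and draw the other coordinates independently from $\tau_i/K+(1-A/K)[0]$. The required expectations agree, while
$$E_{\nu_1}\max_ax_a\ge2\delta+\delta(1-e^{-\theta})\ge2\delta+\theta\delta/2,\qquad E_{\nu_0}\max_ax_a\le2\delta+\theta\delta/4 .$$
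The choice of $n$ ensures $\theta\ge c$ and $n\ge c\log k$. ∎

**Theorem 3.** *For all $D,k\ge2$ and $w\ge1$,*
$$c\min\Big\{1,\frac{\sqrt D\log k}{w}\Big\}\le L^*\le C\min\Big\{1,\frac{\sqrt D\log k}{w}\Big\}.$$
*The upper bound is achieved with a number of trees depending only on $D,k,w$.*

*Proof of the upper bound.* We may assume $\lambda:=\sqrt D\log k/w\le1/4$. Run Algorithm 1 with this $\lambda$. By (8) and induction, the expected vector at a node with state $s$ is a probability distribution $\pi_s$. At nonterminal states, $\pi_s=\Phi(P_1,\dots,P_k)$, where $P_a=E[\pi_{s'}\mid s,a]$. Use the same formula to define $\pi_{s_0}$.

Put $U_\pm(s)=E_{\pi_s}\phi_\pm$. At terminal states, both are within $\lambda+\eta$ of the payoff. The second inequality in (7) gives, by induction,
$$U_+(s_0)\ge U_-(s_0)\ge V^*(s_0)-\lambda-(D+1)\eta .$$

The score of action $a$ has mean $E[U_+(s')\mid s,a]$. All stored vectors belong to a finite set determined by $D,k,w$. We can therefore choose $m$, independently of the MDP, so that the expected largest error among the scores is at most $\eta$. The first inequality in (7) then gives
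$$E[U_+(s_{t+1})\mid s_t]\ge U_+(s_t)-3\eta .$$
Summing shows that the loss is at most $2\lambda+(4D+2)\eta$. This is $O(\lambda)$, because $D\eta\le C\lambda$.

*Proof of the lower bound.* Fix $m$ and a rule. Put $n=D-1$ and $p_i=(1+E_{\nu_i}\max_ax_a)/2$. We construct a random MDP with two branches. Initial action 1 enters the first branch, and all other initial actions enter the second. A fair coin assigns $\nu_0$ to one branch and $\nu_1$ to the other.

A state in a branch consists of the time, a counter $j$ that starts at zero, and a tag in $\{1,\dots,N\}$. Every move draws a fresh uniform tag. When the MDP is constructed, each combination of branch, time and tag receives an independent vector $x$ from that branch's distribution. Action $a$ then increments the counter with probability $(1+x_a)/2$. The final payoff $f(j)$ is
$$\tfrac12+(j-np_0)/(8\sqrt n),$$
clipped to $[0,1]$.

An optimal player always chooses the largest $x_a$. As $N\to\infty$, the law of large numbers shows that the value of the $\nu_i$ branch converges in probability to $V_i=Ef(\mathrm{Bin}(n,p_i))$. With $H\sim\mathrm{Bin}(n-1,p)$,
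$$\frac d{dp}Ef(\mathrm{Bin}(n,p))=nE[f(H+1)-f(H)]\ge0 .$$
For $p_0\le p\le p_0+n^{-1/2}$, Chebyshev's inequality puts both $H$ and $H+1$ within $3\sqrt n$ of $np_0$ with probability at least $3/4$. The derivative is then at least $3\sqrt n/32$. By Lemma 5,
$$V_1-V_0\ge\tfrac3{32}\min\{1,\sqrt n(p_1-p_0)\}\ge c\min\{1,\sqrt D\log k/w\}.$$

With probability tending to one, all tags in the $m$ initial trees are distinct. Conditional on these tags and the coin, different nodes have independent vectors $x$. The probability of any pattern of increments among a node's children is the expectation of a polynomial of degree $w$ in each coordinate. By Lemma 5, it is the same under $\nu_0$ and $\nu_1$.

On this event, the trees are therefore independent of the coin. The rule enters the $\nu_0$ branch with probability $1/2-o(1)$, and its loss averaged over our MDPs is at least $(V_1-V_0)/2-o(1)$. Some MDP has at least this loss. ∎

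## Summary of Results

Table 1 collects the bounds, each of which should be capped at 1.

| Rule | Trees | Worst-case loss |
|---|---|---|
| Single tree | $1$ | $\tilde\Theta(\sqrt{D/w})$ |
| Average | $m\ge2$ | $\tilde\Theta(\min\{D,(kD)^{1-1/m}\}/\sqrt w)$ |
| Tilted average | any | $O(\sqrt{D\log k/w})$ |
| Best possible | unlimited | $\Theta(\sqrt D\log k/w)$ |

Table 1: Loss over an episode. The tilde hides powers of $\log(kD)$.

With a fixed number of actions, the horizon exponents for averaging one, two, three and four trees are $1/2$, $1/2$, $2/3$ and $3/4$. When $k\ge D$, two trees already give exponent 1. For sufficiently small $\varepsilon$, width $\Theta(\sqrt D\log k/\varepsilon)$ is necessary and sufficient for some ensemble rule to guarantee loss $\varepsilon$.

## Conclusion and Discussion

Additional narrow trees contain useful information, but averaging their root values does not extract it in the worst case. Averaging can turn a small bias toward waiting into a consistent policy of waiting. Tilting the average prevents this at almost no computational cost. Changing the backup reduces the necessary width to roughly its square root, which is the limit for every rule.

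These results concern worst-case MDPs and complete trees. They do not contradict the gains measured in Klondike, where each tree received a limited number of UCT trajectories. Algorithm 1 is also not a practical proposal, since we prove only that finitely many trees suffice. In the related coin problem, the $1/w$ rate already needs exponentially many coins (Vinayak et al. 2019). The best loss for a prescribed number of trees remains open, as does the value of tilted averaging in Klondike itself.
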